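\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{mathtools}

\title{Polynomial Termination of Ground Systems is Undecidable, Unless
Coefficients May Be Negative}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial Termination of Ground Systems}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Rewrite systems}
\keywords{ground term rewriting, polynomial termination, undecidability}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\seq}[2][k]{#2_1,\dotsc,#2_{#1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\xA}{\mathcal{A}}
\newcommand{\xG}{\mathcal{G}}
\newcommand{\xH}{\mathcal{H}}
\newcommand{\xL}{\mathcal{L}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\xS}{\mathcal{S}}
\newcommand{\xU}{\mathcal{U}}
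\newcommand{\enc}[1]{{\ulcorner #1 \urcorner}}
\newcommand{\app}[1]{\langle #1 \rangle}
\newcommand{\fall}[2]{#1^{\underline{#2}}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\dbl}{\operatorname{dbl}}
\newcommand{\pack}{\operatorname{pack}}
\newcommand{\tow}{\operatorname{tow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
Linear termination over $\NN$ and polynomial termination over $\NN$, $\QQ$
and $\RR$ are known to be undecidable properties of term rewrite systems.
We ask what remains of this for systems without variables, whose
termination is decidable. The answer depends on the signs of the
coefficients. Linear termination over $\NN$ is undecidable for a single
ground rule. Termination by polynomials of unbounded degree with
non-negative coefficients is undecidable for one ground rule over $\NN$,
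and for two ground rules over $\QQ$ and $\RR$. If negative coefficients are
admitted, polynomial termination of ground systems is NP-complete over all
three domains. Over $\NN$ this holds although the required degrees have no
elementary bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Mitterwallner and Middeldorp~\cite{MM22} proved that no algorithm
recognises the finite term rewrite systems (TRSs) that are polynomially
terminating over $\NN$. Together with Thiemann~\cite{MMT23} they obtained
the same for linear interpretations over $\NN$ and for polynomial
interpretations over $\QQ$ and $\RR$, and in both cases a single rule
suffices~\cite{MMT24}. The two reductions in~\cite{MMT23} rely on
variables. The first compares the coefficients of a variable in the two
sides of a rule, and the second compares its degrees.

In this paper we ask whether the variables are needed. A ground rule
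compares two numbers, so a ground TRS inspects each interpretation function
at finitely many points and imposes no asymptotic condition. Termination of
ground TRSs is decidable~\cite{HL78}. Hofbauer~\cite{H01} showed that their
total termination is decidable too, and is equivalent to the existence of a
compatible interpretation by arbitrary strictly monotone functions on
$\NN$. Johann and Socher-Ambrosius~\cite{JS93} proved that solving
constraints over total simplification orders is NP-complete.

For polynomial interpretations of ground TRSs we obtain the following
picture. Where a number of rules is given, that many suffice for the lower
bound.
\begin{center}
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{\qquad}l@{}}
& linear & non-negative coefficients & arbitrary coefficients \\
\hline
$\NN$ & undecidable (1 rule) & undecidable (1 rule) &
NP-complete (1 rule) \\
$\QQ$, $\RR$ & decidable & undecidable (2 rules) & NP-complete
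\end{tabular}
\end{center}
The entry ``decidable'' is a routine application of Tarski's
theorem~\cite{T51}. Our main result is the middle column. It shows that
over $\RR$ the problem passes from decidable to undecidable and back as the
class of interpretations grows. Negative coefficients were already known to
add proving power~\cite{NMZ10}. The last column shows that on ground
systems they also restore decidability. It rests on two characterisations.
Over $\NN$, polynomial termination of ground TRSs coincides with total
termination, which sharpens Hofbauer's theorem. Over $\QQ$ and $\RR$ it
amounts to a system of mixed-integer linear constraints. We also exhibit
ground TRSs that are polynomially terminating over $\NN$, but only with
degrees that grow like a tower of exponentials.

We use the definitions of Neurauter and Middeldorp~\cite{NM14}. All TRSs
and signatures are finite. An \emph{interpretation} over
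$\DD \in \{\NN,\QQ,\RR\}$ consists of a positive $\delta \in \DD$ and a
polynomial $f_\DD$ with coefficients in $\DD$ for every function symbol
$f$, except that for $\DD = \NN$ we fix $\delta = 1$ and take coefficients
in $\ZZ$. Each $f_\DD$ must map arguments from $\DD_{\geq 0}$ into
$\DD_{\geq 0}$ and be strictly monotone there: raising one argument by at
least $\delta$ raises the result by at least $\delta$. The value of a
ground term $t$ is written $[t]$. An interpretation is \emph{compatible}
with a ground TRS if $[\ell] - [r] \geq \delta$ for all its rules
$\ell \to r$, and the TRS is then \emph{polynomially terminating over
$\DD$}. We call an interpretation \emph{non-negative} if none of its
coefficients is negative. Linear interpretations are non-negative, because
$f_0 + f_1x_1 + \dots + f_kx_k$ is permitted exactly if $f_0 \geq 0$ and
$\seq{f} \geq 1$.

Both undecidability proofs start from the following form of Hilbert's tenth
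problem. By a \emph{monomial} we mean a product of indeterminates, with
coefficient $1$.

\begin{lemma}
\label{lem:DP}
No algorithm solves the following problem: \\
\begin{tabular}[t]{@{\quad}ll}
instance: & sums $P = M_1 + \dots + M_p$ and $Q = N_1 + \dots + N_q$ of not
necessarily distinct \\
& monomials in $\seq[n]{x}$, each divisible by $x_1 \cdots x_n$, where
$n, p, q \geq 1$ \\
question: & is there $\vec e \in \NN^n$ with $P(\vec e) > Q(\vec e)$?
\end{tabular}
\end{lemma}

\begin{proof}
By \cite[Lemma~1]{MMT23}, a consequence of Matiyasevich's
theorem~\cite{M70}, it is undecidable whether two polynomials $P'$ and $Q'$
with positive integer coefficients satisfy $P'(\vec e) \geq Q'(\vec e)$ for
some $\vec e \in \NN_+^n$. Take $P = x_1 \cdots x_n (P' + 2)$ and
$Q = x_1 \cdots x_n (Q' + 1)$.
\end{proof}

Throughout, $P$ and $Q$ form an instance of this problem. A vector
$\vec e \in \NN^n$ with $P(\vec e) > Q(\vec e)$ is called a
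\emph{solution}. By the divisibility condition, solutions lie in
$\NN_+^n$.

\section{Undecidability of Ground Linear Termination over $\NN$}
\label{sec:linear}

As in~\cite{MMT23}, the indeterminate $x_i$ is represented by a unary
symbol $\m{v}_i$. For a monomial $M = x_{i_1} \cdots x_{i_k}$ and a term
$t$ we write $M\app{t} = \m{v}_{i_1}(\cdots \m{v}_{i_k}(t) \cdots)$. We
also use a constant $\m{z}$, a unary symbol $\m{s}$ and binary symbols
$\m{a}$ and $\m{f}$. In~\cite{MMT23} variables force a binary symbol to act
as addition. Instead, we use a context that weights its two holes equally
under every linear interpretation.

\begin{definition}
For a binary symbol $h$ let $\bar h(s,t) = h(h(\m{z},s),h(t,\m{z}))$. Let
$d$ be the least natural number with $2^d \geq \max(p,q)$. The term
$\enc{P}(t)$ is the complete binary tree of depth $d$ with inner nodes
$\bar{\m{a}}$ and leaves $M_1\app{t},\dots,M_p\app{t},\m{z},\dots,\m{z}$.
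The term $\enc{Q}(t)$ is built likewise from $\seq[q]{N}$.
\end{definition}

\begin{example}
If $P = x_1^2 + x_1$ and $d = 1$ then
$\enc{P}(t) =
\m{a}(\m{a}(\m{z},\m{v}_1(\m{v}_1(t))),\m{a}(\m{v}_1(t),\m{z}))$.
\end{example}

\begin{definition}
The ground \textup{TRS} $\xA$ has the single rule
\[
\bar{\m{f}}(\enc{P}(\m{s}(\m{z})),\enc{Q}(\m{z})) \to
\bar{\m{f}}(\enc{P}(\m{z}),\enc{Q}(\m{s}(\m{z})))
\]
\end{definition}

\begin{theorem}
\label{thm:linear}
The \textup{TRS} $\xA$ is compatible with a linear interpretation over
$\NN$ if and only if $P > Q$ has a solution.
\end{theorem}

\begin{proof}
Consider any linear interpretation and let $e_i$ be the slope of $\m{v}_i$.
If $h_\NN(x,y) = h_0 + h_1x + h_2y$ then $[\bar h(s,t)]$ equals
$h_1h_2([s] + [t])$ plus a number that does not depend on $s$ and $t$.
Hence $[\enc{P}(t)]$ is an affine function of $[t]$ with slope
$(\m{a}_1\m{a}_2)^d P(\vec e)$, and similarly for $Q$. So the rule
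$\ell \to r$ of $\xA$ satisfies
\[
[\ell] - [r] = \m{f}_1\m{f}_2 \cdot (\m{a}_1\m{a}_2)^d \cdot
([\m{s}(\m{z})] - [\m{z}]) \cdot (P(\vec e) - Q(\vec e))
\]
For the if direction let $\vec e$ be a solution. Interpreting $\m{z}$ by
$0$, $\m{s}$ by $x + 1$, $\m{v}_i$ by $e_ix$, and both $\m{a}$ and $\m{f}$
by $x + y$ makes all four factors positive. For the only-if direction note
that the first three factors are never negative. So $[\ell] > [r]$ implies
$P(\vec e) > Q(\vec e)$.
\end{proof}

One quadratic polynomial is enough to break the symmetry of $\bar{\m{f}}$.

\begin{lemma}
For all $P$ and $Q$, the \textup{TRS} $\xA$ is compatible with a
non-negative interpretation over $\NN$ of degree two.
\end{lemma}

\begin{proof}
Interpret $\m{z}$ by $0$, $\m{s}$ by $x + 1$, $\m{v}_i$ by $x$, $\m{a}$ by
$x + y$, and $\m{f}$ by $x^2 + Ky$ with $K = q^2 + 1$. Then
$[\bar{\m{f}}(s,t)] = K^2[s]^2 + K[t]^2$, and therefore
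$[\ell] = K^2p^2 > Kq^2 = [r]$.
\end{proof}

\begin{corollary}
Linear termination over $\NN$ is undecidable for single ground rules, even
for those compatible with a non-negative interpretation of degree two. \qed
\end{corollary}

Over $\QQ$ and $\RR$, linear termination of a ground TRS asks for
coefficients $f_0 \geq 0$ and $f_i \geq 1$ that satisfy the strict
polynomial inequalities $[\ell] > [r]$, since $\delta$ can be chosen
afterwards. Real coefficients with this property can be perturbed into
rational ones, and their existence is decidable~\cite{T51}.

\section{Undecidability for Non-Negative Coefficients over $\NN$, $\QQ$ and
$\RR$}
\label{sec:nonnegative}

When coefficients are real, the unknown natural numbers have to be found
among the exponents. We take this idea from~\cite{MMT23}, where $x_i$
becomes the degree of $\m{v}_i$. Ground rules, however, cannot control
degrees over $\RR$: adding $\varepsilon x^k$ to a polynomial, with
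$\varepsilon$ small enough, preserves any finite set of strict inequalities
between ground terms. We therefore replace the degree by the exponent that
governs the polynomial at one given point.

\begin{definition}
Let $v(x) = \sum_k c_kx^k$ be a non-zero polynomial with non-negative
coefficients and let $\theta > 0$. The \emph{median degree} of $v$ at
$\theta$ is the least $e \in \NN$ with
$\sum_{k \leq e} c_k\theta^k \geq v(\theta)/2$.
\end{definition}

\begin{example}
The polynomial $100x + x^3$ has median degree $1$ at every $\theta \leq 10$
and median degree $3$ at every $\theta > 10$.
\end{example}

Up to a factor of two, $v$ grows at most like $x^e$ below $\theta$ and at
least like $x^e$ above $\theta$.

\begin{lemma}
\label{lem:median}
Let $e$ be the median degree of $v$ at $\theta$, let $x, y > 0$ and
$\rho \geq 1$.
\begin{enumerate}
\item
If $y \leq \theta$ and $y \leq \rho x$ then $v(y) \leq 2\rho^e v(x)$.
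\item
If $x \geq \theta$ and $y \geq \rho x$ then $2v(y) \geq \rho^e v(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v_{\leq}$, $v_{>}$, $v_{<}$ and $v_{\geq}$ for the parts of $v$
whose exponents stand in the indicated relation to $e$. The choice of $e$
gives $v_{\leq}(\theta) \geq v_{>}(\theta)$, and its minimality gives
$v_{\geq}(\theta) \geq v_{<}(\theta)$. In the first case
\[
v_{\leq}(y) \geq (y/\theta)^e v_{\leq}(\theta) \geq
(y/\theta)^e v_{>}(\theta) \geq v_{>}(y)
\]
and thus $v(y) \leq 2v_{\leq}(y) \leq 2v_{\leq}(\rho x) \leq 2\rho^e v(x)$.
In the second case
\[
v_{\geq}(x) \geq (x/\theta)^e v_{\geq}(\theta) \geq
(x/\theta)^e v_{<}(\theta) \geq v_{<}(x)
\]
and thus
$2v(y) \geq 2v_{\geq}(\rho x) \geq 2\rho^e v_{\geq}(x) \geq \rho^e v(x)$.
\end{proof}

The factor two will be absorbed by a binary symbol.

\begin{lemma}
\label{lem:growth}
In a non-negative interpretation, $f_\DD(\seq{x})$ is at least the sum of
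those arguments $x_i$ that satisfy $x_i \geq \delta$. Moreover, a
non-negative interpretation over $\NN$ is also an interpretation over $\QQ$
and $\RR$, with $\delta = 1$.
\end{lemma}

\begin{proof}
Let $\varphi_i(x_i)$ consist of the non-constant summands of $f_\DD$ that
involve only $x_i$. Strict monotonicity at the origin yields
$\varphi_i(\delta) \geq \delta$. Since $\varphi_i(x)/x$ is non-decreasing,
$\varphi_i(x) \geq x$ for all $x \geq \delta$, which proves the first
claim. Over $\NN$, the polynomial $\varphi_i$ contains a power $x_i^j$ with
coefficient at least $1$. The second claim follows because
$(x + h)^j - x^j \geq 1$ for all real $x \geq 0$ and $h \geq 1$.
\end{proof}

We say that a non-negative interpretation \emph{satisfies} a set of ground
rules if $[\ell] > [r]$ for each rule and every constant in the rules has
value at least $\delta$. Let $\dbl(t)$ abbreviate $\m{a}(t,t)$. By
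\cref{lem:growth}, every term $t$ over these constants then has
$[t] \geq \delta$ and $[\dbl(t)] \geq 2[t]$, and no subterm of $t$ has a
larger value than $t$.

Numbers are represented by ratios $[t]/[s]$. The next two sets of rules
pass a lower bound and an upper bound from one such ratio to another.

\begin{definition}
Let $\m{o}$ be a constant and let $s$, $t$, $s'$, $t'$ be ground terms. We
define
\begin{align*}
\xL(s,t,s',t') &= \{\, \m{g}(s) \to \dbl(\m{g}(\m{o})),~~
\m{g}(s) \to s',~~ t' \to \dbl(\m{g}(t)) \,\} \\
\xU(s,t,s',t') &= \{\, s' \to t,~~ \m{m}(t,s') \to \m{m}(s',t),~~
\m{m}(t,s') \to \m{m}(s,t') \,\}
\end{align*}
Every use of $\xL$ or $\xU$ comes with its own fresh symbol $\m{g}$ or
$\m{m}$.
\end{definition}

\begin{lemma}
\label{lem:transfer}
Consider a non-negative interpretation over $\DD$ and let $\rho \geq 1$.
\begin{enumerate}
\item
If it satisfies $\xL(s,t,s',t')$ and $[t] \geq \rho[s]$, then
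$[t'] > \rho[s']$.
\item
If it satisfies $\xU(s,t,s',t')$ and $[t] \leq \rho[s]$, then
$[t'] < \rho[s']$.
\end{enumerate}
\end{lemma}

\begin{proof}
We identify the four terms with their values and write $g$ and $m$ for
$\m{g}_\DD$ and $\m{m}_\DD$. The first rule of $\xL$ gives $g(s) > 2g(0)$.
The polynomial $g - g(0)$ has non-negative coefficients and no constant
part. With the other two rules we obtain
\[
t' > 2g(t) \geq 2\rho\,(g(s) - g(0)) > \rho\,g(s) > \rho s'
\]
For the second statement let $m(x,y) = \sum c_{ij}x^iy^j$. The weights
$\omega_{ij} = c_{ij}\,t^i(s')^j/m(t,s')$ are non-negative and add up to
$1$. Put $\alpha = \sum i\,\omega_{ij}$ and $\beta = \sum j\,\omega_{ij}$.
As is standard in geometric programming~\cite{DPZ67}, the weighted
inequality of arithmetic and geometric means yields, for all $x, y > 0$,
\[
\frac{m(x,y)}{m(t,s')} =
\sum \omega_{ij} \Bigl(\frac{x}{t}\Bigr)^i \Bigl(\frac{y}{s'}\Bigr)^j
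\geq \Bigl(\frac{x}{t}\Bigr)^\alpha \Bigl(\frac{y}{s'}\Bigr)^\beta
\]
The second rule of $\xU$ now gives $(s'/t)^{\alpha - \beta} < 1$. Since
$s' > t$ by the first rule, $0 \leq \alpha < \beta$. The third rule gives
$(t'/s')^\beta < (t/s)^\alpha \leq \rho^\alpha \leq \rho^\beta$, so
$t' < \rho s'$.
\end{proof}

For the converse, and again in \cref{sec:N}, we need the falling factorials
$\fall{x}{k} = x(x-1)\cdots(x-k+1)$. As a function on $\NN$, the polynomial
$\fall{x}{k}$ is non-decreasing, vanishes for $x < k$, and is positive for
$x \geq k$. Adding a product of falling factorials to an interpretation
function over $\NN$ therefore keeps it well-defined and strictly monotone,
although it may introduce negative coefficients.

\begin{lemma}
\label{lem:realise}
Consider an interpretation over $\NN$ with $[\m{o}] = 1$ and
$\m{a}_\NN(x,y) = x + y$, in which $[s]$, $[t]$, $[s']$, $[t']$ are powers
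of two.
\begin{enumerate}
\item
If $4 \leq [s] \leq [s']$ and $[t']/[s'] \geq 8[t]/[s]$ then some
$\m{g}_\NN$ with non-negative coefficients makes it compatible with
$\xL(s,t,s',t')$.
\item
If $[s] < [t] < [s']$ then some $\m{m}_\NN$ makes it compatible with
$\xU(s,t,s',t')$. If in addition $[t']/[s'] < [t]/[s]$ then $\m{m}_\NN$ can
be chosen with non-negative coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
Again we identify terms and values. For the first statement take
$\m{g}_\NN(x) = (2s'/s)\,x$. For the second take
$\m{m}_\NN(x,y) = x + y + K \cdot W(x,y)$. This works for large $K \in \NN$
provided $W(t,s')$ exceeds both $W(s',t)$ and $W(s,t')$. The choice
$W = \fall{x}{t}\,\fall{y}{s'}$ is positive at the first point and zero at
the other two. Under the additional assumption we have
$(t/s)^k > (t'/s')^{k+1}$ for large $k$, and then $W = x^ky^{k+1}$ works as
well.
\end{proof}

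For $M = x_{i_1} \cdots x_{i_k}$ let
$M^*\app{t} = \dbl(\m{v}_{i_1}(\cdots \dbl(\m{v}_{i_k}(t)) \cdots))$ be the
result of inserting $\dbl$ above each of the $k$ symbols that $M\app{t}$
places on top of $t$.

\begin{definition}
The ground \textup{TRS} $\xS$ uses the constants $\m{o}$, $\m{b}$,
$\m{b}'$, $\m{c}$, $\m{c}'$, $\m{u}_0,\dots,\m{u}_p$ and
$\m{w}_0,\dots,\m{w}_q$, which are distinct except that $\m{w}_0 = \m{u}_0$
and $\m{w}_q = \m{u}_p$. It consists of the rules $k \to \m{o}$ for all
constants $k \neq \m{o}$, together with
\begin{align*}
&\m{b}' \to \m{b} &
&\xL(\m{b},\m{b}',\m{c},\m{c}') \\
&\m{c} \to M_j\app{\m{b}'} &
&\xU(M_j^*\app{\m{b}},M_j\app{\m{b}'},\m{u}_{j-1},\m{u}_j) &
&\text{for $1 \leq j \leq p$} \\
&&
&\xL(N_j\app{\m{c}},N_j^*\app{\m{c}'},\m{w}_{j-1},\m{w}_j) &
&\text{for $1 \leq j \leq q$}
\end{align*}
\end{definition}

The monomials of $P$ are evaluated below $[\m{c}]$, where median degrees
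bound growth from above. Those of $Q$ are evaluated above $[\m{c}]$, where
the same numbers bound growth from below. The two resulting estimates
concern the same ratio $[\m{u}_p]/[\m{u}_0]$.

\begin{theorem}
\label{thm:nonnegative}
If $P > Q$ has a solution then $\xS$ is compatible with a non-negative
interpretation over $\NN$ in which $[\m{o}] = 1$. Conversely, if a
non-negative interpretation over $\NN$, $\QQ$ or $\RR$ satisfies $\xS$ then
$P > Q$ has a solution.
\end{theorem}

\begin{proof}
Let $\vec e$ be a solution and let $\lambda \in \NN_+$ be a parameter.
Interpret $\m{a}$ by $x + y$ and $\m{v}_i$ by $x^{e_i}$, and put
$[\m{o}] = 1$, $[\m{b}] = 4$ and $[\m{b}'] = 2^\lambda[\m{b}]$. Let
$[\m{c}]$ be a power of two greater than all $[M_j\app{\m{b}'}]$ and put
$[\m{c}'] = 2^{\lambda+3}[\m{c}]$. For any monomial $M$ we have
$[M\app{t}] = [t]^{M(\vec e)}$, and $[M^*\app{t}]$ is this number times a
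power of two that depends only on $M$ and $\vec e$. Hence there are
$A_j, B_j \in \NN$, independent of $\lambda$, with
\[
\frac{[M_j\app{\m{b}'}]}{[M_j^*\app{\m{b}}]} =
2^{\lambda M_j(\vec e) - A_j}
\qquad\text{and}\qquad
\frac{[N_j^*\app{\m{c}'}]}{[N_j\app{\m{c}}]} =
2^{\lambda N_j(\vec e) + B_j}
\]
Let $[\m{w}_0]$ be the largest of the numbers $[N_j\app{\m{c}}]$ and put
$[\m{w}_j] = 2^{\lambda N_j(\vec e) + B_j + 3}[\m{w}_{j-1}]$. Then
\cref{lem:realise}(1) applies to every set $\xL$ in $\xS$. Moreover,
$[\m{u}_p]/[\m{u}_0] = 2^{\lambda Q(\vec e) + C}$ with $C \in \NN$
independent of $\lambda$. As $P(\vec e) > Q(\vec e)$, we can choose
$\lambda$ such that $\lambda > A_j$ for all $j$ and
\[
\lambda Q(\vec e) + C \leq \sum_{j=1}^p (\lambda M_j(\vec e) - A_j - 1)
\]
Every summand is non-negative. So there are powers of two
$[\m{u}_1],\dots,[\m{u}_{p-1}]$ such that
$1 \leq [\m{u}_j]/[\m{u}_{j-1}] < 2^{\lambda M_j(\vec e) - A_j}$ for all
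$1 \leq j \leq p$. Since
$[M_j^*\app{\m{b}}] < [M_j\app{\m{b}'}] < [\m{c}] \leq [\m{u}_{j-1}]$,
\cref{lem:realise}(2) handles every set $\xU$ with non-negative
coefficients. The remaining rules hold by construction.

Conversely, suppose a non-negative interpretation satisfies $\xS$. Put
$\theta = [\m{c}]$ and $\rho = [\m{b}']/[\m{b}] > 1$, and let $e_i$ be the
median degree at $\theta$ of the interpretation of $\m{v}_i$. We claim that
\[
[M\app{\m{b}'}] \leq \rho^{M(\vec e)}\,[M^*\app{\m{b}}]
\qquad\text{and}\qquad
[N^*\app{\m{c}'}] \geq \rho^{N(\vec e)}\,[N\app{\m{c}}]
\]
whenever $M$ is a suffix of some $M_j$ and $N$ is a suffix of some $N_j$,
with monomials read as words. For the empty suffix, whose value is $1$, the
first inequality holds by the definition of $\rho$ and the second by
\cref{lem:transfer}(1) for $\xL(\m{b},\m{b}',\m{c},\m{c}')$. For the step
from $M$ to $x_iM$, note that
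$[M\app{\m{b}'}] \leq [M_j\app{\m{b}'}] < \theta$. So \cref{lem:median}(1),
with $\rho^{M(\vec e)}$ in place of $\rho$, gives
\[
[\m{v}_i(M\app{\m{b}'})] \leq
2\rho^{e_iM(\vec e)}\,[\m{v}_i(M^*\app{\m{b}})] \leq
\rho^{e_iM(\vec e)}\,[\dbl(\m{v}_i(M^*\app{\m{b}}))]
\]
For the step from $N$ to $x_iN$ we have $[N\app{\m{c}}] \geq \theta$, and
\cref{lem:median}(2) gives
\[
[\dbl(\m{v}_i(N^*\app{\m{c}'}))] \geq 2\,[\m{v}_i(N^*\app{\m{c}'})] \geq
\rho^{e_iN(\vec e)}\,[\m{v}_i(N\app{\m{c}})]
\]
This proves the claim. From \cref{lem:transfer} we now obtain
$[\m{u}_j] < \rho^{M_j(\vec e)}[\m{u}_{j-1}]$ for $1 \leq j \leq p$ and
$[\m{w}_j] > \rho^{N_j(\vec e)}[\m{w}_{j-1}]$ for $1 \leq j \leq q$.
Multiplying these inequalities yields
\[
\rho^{Q(\vec e)} < [\m{w}_q]/[\m{w}_0] = [\m{u}_p]/[\m{u}_0] <
\rho^{P(\vec e)}
\]
Since $\rho > 1$, the vector $\vec e$ is a solution.
\end{proof}

With negative coefficients, no solution is needed.

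\begin{lemma}
\label{lem:always}
For all $P$ and $Q$, the \textup{TRS} $\xS$ is compatible with an
interpretation over $\NN$ in which $[\m{o}] = 1$.
\end{lemma}

\begin{proof}
Repeat the first half of the preceding proof with $\vec e = (1,\dots,1)$,
any $\lambda$ exceeding all $A_j$, and
$[\m{u}_1] = \dots = [\m{u}_{p-1}] = [\m{u}_0]$. The sets $\xU$ are covered
by the first sentence of \cref{lem:realise}(2).
\end{proof}

It remains to reduce the number of rules. We merge rules by means of
symbols of large arity, as is customary in one-rule undecidability proofs
(see e.g.~\cite{GMOZ97}). For a ground TRS
$\xR = \{\ell_1 \to r_1,\dots,\ell_k \to r_k\}$ and fresh $k$-ary symbols
$\m{f}$ and $\m{h}$, let $\pack(\xR)$ consist of the rule
\[
\m{f}(\seq{\ell}) \to \m{h}(\seq{t})
\qquad\text{where}\qquad
t_j = \m{f}(\ell_1,\dots,\ell_{j-1},r_j,\ell_{j+1},\dots,\ell_k)
\]

\begin{lemma}
\label{lem:pack}
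An interpretation over $\NN$ that is compatible with $\xR$ can be extended,
by polynomials with non-negative coefficients, to one compatible with
$\pack(\xR)$. Conversely, if $\pack(\xR)$ is compatible with an
interpretation over $\NN$, or with a non-negative interpretation over $\QQ$
or $\RR$, then $[\ell_j] > [r_j]$ for all $j$.
\end{lemma}

\begin{proof}
Let $\pi = [\ell_1] \cdots [\ell_k]$ and let $\pi_j$ be the same product
with $[r_j]$ in place of $[\ell_j]$. From $0 \leq \pi_j < \pi$ we get
$\pi^d > \pi_1^d + \dots + \pi_k^d$ for some $d \in \NN_+$. Interpret
$\m{h}$ by $x_1 + \dots + x_k$ and $\m{f}$ by
$x_1 + \dots + x_k + K(x_1 \cdots x_k)^d$ with $K$ large. For the converse,
observe that $\m{h}_\DD(\seq{x}) > x_j - \delta$. This follows from strict
monotonicity over $\NN$ and from \cref{lem:growth} otherwise. Hence
$[\m{f}(\seq{\ell})] > [t_j]$. In both cases $\m{f}_\DD$ is non-decreasing
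in each argument, so $[\ell_j] > [r_j]$.
\end{proof}

\begin{corollary}
\label{cor:nonnegative}
The existence of a compatible non-negative interpretation is undecidable
over $\QQ$ and $\RR$ for ground \textup{TRS}s with two rules, and over
$\NN$ for single ground rules. This holds even for systems that are
polynomially terminating over $\NN$.
\end{corollary}

\begin{proof}
Let $\xG = \{\m{o} \to \m{z}\} \cup \pack(\xS)$ with a fresh constant
$\m{z}$. If $P > Q$ has a solution, put $[\m{z}] = 0$. Then
\cref{thm:nonnegative} and \cref{lem:pack} provide a non-negative
interpretation over $\NN$ that is compatible with $\xG$, and by
\cref{lem:growth} it also works over $\QQ$ and $\RR$. Conversely, a
non-negative interpretation compatible with $\xG$ has
$[\m{o}] \geq \delta$. By \cref{lem:pack} and the rules $k \to \m{o}$ it
satisfies $\xS$, so a solution exists. Now apply \cref{lem:DP}. The TRS
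$\xG$ is always polynomially terminating over $\NN$, by
\cref{lem:always,lem:pack}. Over $\NN$, \cref{lem:pack} allows us to
replace $\xG$ by $\pack(\xG)$.
\end{proof}

We do not know whether one rule suffices over $\QQ$ and $\RR$.

\section{Arbitrary Coefficients over $\NN$}
\label{sec:N}

The argument behind \cref{lem:always} is an instance of a general
construction. In this section and the next, $\xR$ is a ground TRS and $T$
is the set of all subterms of its left- and right-hand sides.

\begin{definition}
A strict total order $\prec$ on $T$ is \emph{admissible} if
\begin{enumerate}
\item
$r \prec \ell$ for every rule $\ell \to r$ of $\xR$,
\item
$s \prec t$ whenever $s$ is a proper subterm of $t$, and
\item
$f(\seq{s}) \preceq f(\seq{t})$ whenever both terms are in $T$ and
$s_i \preceq t_i$ for all $i$.
\end{enumerate}
\end{definition}

Recall that a TRS is \emph{totally terminating} if it is compatible with an
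algebra of strictly monotone functions on a well-ordered set. The point of
the next theorem, compared with~\cite{H01,JS93}, is that polynomials
suffice.

\begin{theorem}
\label{thm:N}
For a ground \textup{TRS} $\xR$ the following are equivalent:
\textup{(a)} $\xR$ is polynomially terminating over $\NN$,
\textup{(b)} $\xR$ is totally terminating,
\textup{(c)} $T$ has an admissible order.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). Order $T$ by the values in a
compatible algebra, and break ties by a lexicographic path order with total
precedence. The latter is total on ground terms, is closed under contexts
and has the subterm property. The first condition of admissibility is
immediate. The second holds because a strictly monotone function on a
well-order is at least as large as each of its arguments. For the third,
either some $s_i$ has a smaller value than $t_i$ and the algebra decides
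the comparison, or all these values agree and the path order decides it.
This gives (c).

Assume (c) and let $t_1 \prec \dots \prec t_m$ enumerate $T$. We begin with
$f_\NN = x_1 + \dots + x_k$ for every $k$-ary symbol $f$ and modify the
interpretation in $m$ steps, such that $[t_1] < \dots < [t_j]$ after step
$j$. Let $t_j = f(\seq{s})$. The terms $s_i$ occur among
$t_1,\dots,t_{j-1}$. Let $n_i$ be the current value of $s_i$. In step $j$
we add
\[
K \cdot \fall{x_1}{n_1} \cdots \fall{x_k}{n_k}
\]
to $f_\NN$, where $K \in \NN$. If $f(\seq{s'}) \prec t_j$ then
admissibility gives an $i$ with $s'_i \prec s_i$. Hence $[s'_i] < n_i$, and
the new summand vanishes at $([s'_1],\dots,[s'_k])$. By induction along
$\prec$, the values of $t_1,\dots,t_{j-1}$ do not change. The product is
positive at $(\seq{n})$, so a large $K$ makes $[t_j]$ exceed all of them.
After step $m$ we have $[\ell] > [r]$ for all rules, which proves (a).
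\end{proof}

The following lower bound covers all three domains at once.

\begin{lemma}
\label{lem:hard}
From a formula in \textup{3-CNF} one can construct in polynomial time a
ground \textup{TRS} that is linearly terminating over $\NN$ if the formula
is satisfiable, and is not polynomially terminating over any of $\NN$,
$\QQ$, $\RR$ otherwise.
\end{lemma}

\begin{proof}
For each literal $l$, with complement $\bar l$, take constants $l^+$ and
$l^-$ and the rule $l^+ \to \bar l^{\,-}$. For each clause
$C = l_1 \vee l_2 \vee l_3$ take the rule
$\m{f}_C(l_1^-,l_2^-,l_3^-) \to \m{f}_C(l_1^+,l_2^+,l_3^+)$.

Given a satisfying assignment, let $([l^-],[l^+])$ be $(2,1)$ for true and
$(0,3)$ for false literals. Interpret $\m{f}_C$ by the linear form with
coefficient $7$ at the position of one true literal and $1$ at the other
two positions. This orients all rules.

Given a compatible interpretation, call $l$ \emph{blocked} if
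$[l^+] - [l^-] \geq \delta$. Adding the inequalities for
$l^+ \to \bar l^{\,-}$ and $\bar l^{\,+} \to l^-$ shows that $l$ or
$\bar l$ is blocked. So some assignment makes all unblocked literals true.
By strict monotonicity of $\m{f}_C$, every clause contains one.
\end{proof}

\begin{corollary}
Polynomial termination over $\NN$ is NP-complete for ground \textup{TRS}s,
and also for single ground rules.
\end{corollary}

\begin{proof}
An admissible order can be guessed and checked in polynomial time. Hardness
follows from \cref{lem:hard,lem:pack}, since $\pack(\xR)$ has quadratic
size.
\end{proof}

The interpretation itself cannot serve as the certificate. Let
$\tow(0) = 1$ and $\tow(n+1) = 2^{\tow(n)}$.

\begin{theorem}
There are ground \textup{TRS}s $\xH_n$ with $O(n)$ symbol occurrences that
are polynomially terminating over $\NN$, such that every compatible
interpretation over $\NN$ contains a polynomial of degree greater than
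$\tow(n)$.
\end{theorem}

\begin{proof}
Let $m = 3n + 4$. We use constants $\m{b}_0,\dots,\m{b}_m$, unary symbols
$\m{f}$ and $\m{g}$, and the binary symbol $\m{a}$. Let $(\ell_j,r_j)$ be
$(\m{f}(\m{b}_j),\m{g}(\m{b}_j))$ for even $j$ and
$(\m{g}(\m{b}_j),\m{f}(\m{b}_j))$ for odd $j$. The rules of $\xH_n$ are
\[
\ell_j \to r_j \quad (0 \leq j \leq m)
\qquad\qquad
\m{b}_{j+1} \to \m{a}(\m{b}_j,\m{a}(\ell_j,\ell_j)) \quad (0 \leq j < m)
\]
The order given by
$\m{b}_j \prec r_j \prec \ell_j \prec \m{a}(\ell_j,\ell_j) \prec
\m{a}(\m{b}_j,\m{a}(\ell_j,\ell_j)) \prec \m{b}_{j+1}$ is admissible, so
$\xH_n$ is polynomially terminating over $\NN$.

Take any compatible interpretation and put $\beta_j = [\m{b}_j]$ and
$\mu_j = [\ell_j]$. Strict monotonicity gives $\mu_j > \beta_j$ and
$\m{a}_\NN(x,y) \geq x + y$. Hence $\beta_{j+1} > \beta_j + 2\mu_j$, and in
particular $\beta_2 \geq 12$. Write
$W = \m{f}_\NN - \m{g}_\NN = \sum_i c_i\,\fall{x}{i}$. The $c_i$ are
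integers, because falling factorials are monic integer polynomials. By
Newton's formula, $i!\,c_i = \sum_{k \leq i} (-1)^{i-k}\binom{i}{k}W(k)$.
Since $|W(k)| \leq \mu_j$ for $0 \leq k \leq \beta_j$, we obtain
\begin{equation}
\label{eq:newton}
|c_i| \leq \frac{2^i}{i!}\,\mu_j \leq 2\mu_j
\qquad\text{for all $i \leq \beta_j$}
\end{equation}
We claim that for each $j \leq m - 2$ there is an $i$ with
$\beta_j < i \leq \beta_{j+2}$ and $c_i \neq 0$. Let $d$ be the largest
index $d \leq \beta_{j+2}$ with $c_d \neq 0$, which exists as
$W(\beta_{j+2}) \neq 0$, and suppose $d \leq \beta_j$. For
$x \in \{\beta_{j+1},\beta_{j+2}\}$ we have
$W(x) = \sum_{i \leq d} c_i\,\fall{x}{i}$ and $x - d > 2\mu_j$. So
\eqref{eq:newton} gives
\[
\sum_{i<d} |c_i|\,\fall{x}{i} \leq
2\mu_j\,\fall{x}{d} \sum_{k \geq 1} (x - d + 1)^{-k} =
\frac{2\mu_j}{x - d}\,\fall{x}{d} < \fall{x}{d}
\]
Thus $W(\beta_{j+1})$ and $W(\beta_{j+2})$ both have the sign of $c_d$. The
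rules demand opposite signs, which proves the claim.

For $2 \leq j \leq m - 3$ the index $i$ of the claim is at least $9$, so
$i! \geq 4^i$. Using \eqref{eq:newton} for $j + 2$ we get
$\beta_{j+3} > \mu_{j+2} \geq i!/2^i \geq 2^i > 2^{\beta_j}$. Hence
$\beta_{3n+2} \geq \tow(n)$, and the claim for $j = 3n + 2$ shows that $W$
has degree greater than $\tow(n)$.
\end{proof}

\section{Arbitrary Coefficients over $\QQ$ and $\RR$}
\label{sec:QR}

Over $\QQ$ and $\RR$, strict monotonicity does not compare arguments that
are less than $\delta$ apart. A total order on $T$ is therefore the wrong
certificate, and we record distances instead. Let
$E = \{0\} \cup [1,\infty)$.

\begin{definition}
A \emph{valuation} of $\xR$ is a map $\nu\colon T \to \RR_{\geq 0}$ such
that
\begin{enumerate}
\item
$\nu(\ell) - \nu(r) \geq 1$ for every rule $\ell \to r$ of $\xR$,
\item
$\nu(s) \geq \sum_i \fl{\nu(s_i)}$ for every $s = f(\seq{s}) \in T$, and
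\item
$\nu(s) - \nu(t) \geq \sum_i \fl{\nu(s_i) - \nu(t_i)}$ for all
$s = f(\seq{s})$ and $t = f(\seq{t})$ in $T$ such that
$\nu(s_i) - \nu(t_i) \in E$ for all $i$.
\end{enumerate}
\end{definition}

\begin{example}
\label{exa:valuation}
The TRS $\{\m{f}(\m{b}) \to \m{f}(\m{c}),\ \m{g}(\m{c}) \to \m{g}(\m{b})\}$
has no admissible order. It has the valuation that sends $\m{c}$ to
$\frac{1}{2}$, both left-hand sides to $1$, and the other terms to $0$.
Every terminating ground rule $\ell \to r$ has a valuation too. Since
$\ell$ is not a subterm of $r$, we can send $\ell$ to $2$ and the remaining
terms to distinct numbers in $[0,1)$.
\end{example}

\begin{theorem}
\label{thm:QR}
Let $\DD \in \{\QQ,\RR\}$. A ground \textup{TRS} is polynomially
terminating over $\DD$ if and only if it has a valuation.
\end{theorem}

\begin{proof}
For the if direction let $\nu$ be a valuation. We construct polynomials
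with rational coefficients that form a compatible interpretation over $\RR$
with $\delta = 1$, and hence also over $\QQ$. First we create some slack.
Put $\lambda = 1 + \varepsilon$ and $\mu(t) = \lambda\nu(t) + \varepsilon$,
where $\varepsilon > 0$ is so small that $\fl{\mu(s)} = \fl{\nu(s)}$ and
$\fl{\mu(s) - \mu(t)} = \fl{\nu(s) - \nu(t)}$ for all $s, t \in T$ with
$\nu(s) \geq \nu(t)$. Then $\mu(s) - \mu(t) \in E$ if and only if
$\nu(s) - \nu(t) \in E$, for all $s, t \in T$.

Next we realise $\mu$ by continuous functions. Call a function \emph{steep}
if raising one argument by at least $1$ raises its value by at least
$\lambda$. For a parameter $K > \lambda$ and $x \in \RR$ define
\[
\sigma(x) = \max_{j \in \NN_+}\,\bigl(\lambda j - K\max(j - x,0)\bigr)
\]
The maximised expression decreases in $j$ once $j \geq x$, so on a bounded
set only finitely many $j$ matter. Thus $\sigma$ is continuous and
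non-decreasing. Shifting $j$ shows $\sigma(x+1) \geq \lambda + \sigma(x)$,
and $j = 1$ shows $\sigma(x+1) \geq \lambda - K\max(-x,0)$. Consequently
\[
\varphi(x) = \max(\sigma(x),0) \quad\text{on $\RR_{\geq 0}$}
\qquad\text{and}\qquad
\psi(x) = \max(\sigma(x),-K|x|) \quad\text{on $\RR$}
\]
are steep. Fix $x$ and let $K \to \infty$. If $x \geq 1$ then eventually
$\sigma(x) = \lambda\fl{x}$, and otherwise $\sigma(x) \to -\infty$. So
eventually $\varphi(x) = \lambda\fl{x}$ if $x \geq 0$ and
$\psi(x) = \lambda\fl{x}$ if $x \in E$, whereas $\psi(x) \to -\infty$ if
$x \notin E$. For a $k$-ary symbol $f$ and $\vec x \in \RR_{\geq 0}^k$ let
$F_f(\vec x)$ be the largest of the numbers
\[
\varepsilon + \sum_i \varphi(x_i)
\qquad\text{and}\qquad
\mu(t) + \sum_i \psi(x_i - \mu(t_i))
\quad\text{for $t = f(\seq{t}) \in T$}
\]
Then $F_f$ is continuous, steep and at least $\varepsilon$. For large $K$
we have
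\begin{equation}
\label{eq:interpolate}
F_f(\mu(s_1),\dots,\mu(s_k)) = \mu(s)
\qquad\text{for all $s = f(\seq{s}) \in T$}
\end{equation}
Indeed, the entry for $t = s$ equals $\mu(s)$. The first entry is at most
$\mu(s)$ by the second condition on $\nu$. The entry for any other $t$ is
at most $\mu(s)$ by the third condition if all $\nu(s_i) - \nu(t_i)$ lie in
$E$, and tends to $-\infty$ otherwise. We fix such a $K$.

Finally we pass to polynomials. Write $\|\vec x\| = x_1 + \dots + x_k$ for
$\vec x \in \RR_{\geq 0}^k$. Choose an integer $B \geq 2$ with
$\sum_i \mu(s_i) < B - 1$ for all $f(\seq{s}) \in T$, and let
$0 < \eta \leq \varepsilon/2$. By the Weierstrass approximation theorem
there is a polynomial $G_f$ with rational coefficients such that
$|G_f - F_f| \leq \eta$ wherever $\|\vec x\| \leq B + 2$. Put
\[
f_\DD(\vec x) = G_f(\vec x) + (\|\vec x\|/B)^N
\]
There are $C$ and $d$ such that all partial derivatives of $G_f$ have
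absolute value at most $C\|\vec x\|^d$ for $\|\vec x\| \geq B$. In that
region, and for $N > d$, those of the second summand are at least
$N\|\vec x\|^d/B^{d+1}$. So we can choose $N \in \NN_+$ such that all
partial derivatives of $f_\DD$ are at least $1$ for $\|\vec x\| \geq B$,
and such that $|f_\DD - F_f| \leq 2\eta$ for $\|\vec x\| \leq B - 1$.

We check that this is an interpretation. For $\|\vec x\| \leq B$ we have
$f_\DD(\vec x) \geq \varepsilon - \eta > 0$, and beyond that $f_\DD$
increases along rays from the origin. For strict monotonicity it suffices
to raise one argument by some $h \in [1,2)$, as larger increments are sums
of these. Starting from $\|\vec x\| \leq B$, the value grows by at least
$\lambda - 2\eta \geq 1$, because $F_f$ is steep and the second summand
does not decrease. Starting from $\|\vec x\| > B$, the bound on the
derivatives applies. As $\eta \to 0$, induction on $t$ with
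\eqref{eq:interpolate} and the continuity of the $F_f$ shows
$[t] \to \mu(t)$ for all $t \in T$. Since
$\mu(\ell) - \mu(r) \geq \lambda > 1$ for every rule, the interpretation is
compatible with $\xR$ for small $\eta$.

For the only-if direction take a compatible interpretation and put
$\nu(t) = [t]/\delta$. The first condition is compatibility. For the
second, start from the non-negative arguments $[s_i] - \delta\fl{\nu(s_i)}$
and raise the $i$-th one $\fl{\nu(s_i)}$ times by $\delta$. For the third,
raise the $i$-th argument from $[t_i]$ to $[s_i]$ in
$\fl{\nu(s_i) - \nu(t_i)}$ equal steps, each of size at least $\delta$. In
both cases every step adds at least $\delta$ to the value of $f_\DD$.
\end{proof}

With variables, polynomial termination over $\RR$ is strictly more powerful
than over $\QQ$, and neither subsumes polynomial termination over
$\NN$ (see~\cite{NM14}). Both phenomena need variables.

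\begin{corollary}
For ground \textup{TRS}s, polynomial termination over $\QQ$ and over $\RR$
coincide, and they properly subsume polynomial termination over $\NN$.
\end{corollary}

\begin{proof}
The first claim is immediate from \cref{thm:QR}. A compatible
interpretation over $\NN$ yields a valuation by the last paragraph of its
proof, where now all steps have size $1$. \Cref{exa:valuation} and
\cref{thm:N} show that the inclusion is proper.
\end{proof}

\begin{corollary}
Polynomial termination over $\QQ$ and $\RR$ is NP-complete for ground
\textup{TRS}s.
\end{corollary}

\begin{proof}
Hardness follows from \cref{lem:hard}. Whether $\nu$ is a valuation depends
only on the numbers $\fl{\nu(s)}$ and $\fl{\nu(s) - \nu(t)}$ and on which
values are equal. These data are determined by the integer parts of the
values and the relative order of their fractional parts. With $m = |T|$ we
may therefore assume that all fractional parts are multiples of $1/m$.
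Guess for all $s, t \in T$ whether $\nu(s) - \nu(t)$ is negative, zero, in
$(0,1)$, or at least $1$. The guess and the three conditions then form a
system of linear inequalities of polynomial size, whose integer unknowns
are $m\nu(s)$, $\fl{\nu(s)}$ and $\fl{\nu(s) - \nu(t)}$. Solvability of
such systems is in NP~\cite{P81}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DPZ67}
R.~J. Duffin, E.~L. Peterson, and C.~Zener.
\emph{Geometric Programming: Theory and Application}.
Wiley, 1967.

\bibitem{GMOZ97}
A.~Geser, A.~Middeldorp, E.~Ohlebusch, and H.~Zantema.
Relative undecidability in the termination hierarchy of single rewrite
rules.
In \emph{Proc.\ TAPSOFT 1997}, LNCS 1214, pages 237--248, 1997.

\bibitem{H01}
D.~Hofbauer.
Termination proofs for ground rewrite systems -- interpretations and
derivational complexity.
\emph{Applicable Algebra in Engineering, Communication and Computing},
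12:21--38, 2001.

\bibitem{HL78}
G.~Huet and D.~Lankford.
On the uniform halting problem for term rewriting systems.
Rapport Laboria 283, IRIA, 1978.

\bibitem{JS93}
P.~Johann and R.~Socher-Ambrosius.
Solving simplification ordering constraints.
Report MPI-I-93-256, Max-Planck-Institut f\"ur Informatik, 1993.

\bibitem{M70}
Y.~Matiyasevich.
Enumerable sets are diophantine.
\emph{Soviet Mathematics Doklady}, 11:354--358, 1970.

\bibitem{MM22}
F.~Mitterwallner and A.~Middeldorp.
Polynomial termination over $\NN$ is undecidable.
In \emph{Proc.\ FSCD 2022}, LIPIcs 228, pages 27:1--27:17, 2022.

\bibitem{MMT23}
F.~Mitterwallner, A.~Middeldorp, and R.~Thiemann.
Linear termination over $\NN$ is undecidable.
arXiv:2307.14805, 2023.

\bibitem{MMT24}
F.~Mitterwallner, A.~Middeldorp, and R.~Thiemann.
Linear termination is undecidable.
In \emph{Proc.\ LICS 2024}, pages 57:1--57:12, 2024.

\bibitem{NM14}
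F.~Neurauter and A.~Middeldorp.
Polynomial interpretations over the natural, rational and real numbers
revisited.
\emph{Logical Methods in Computer Science}, 10(3:22):1--28, 2014.

\bibitem{NMZ10}
F.~Neurauter, A.~Middeldorp, and H.~Zankl.
Monotonicity criteria for polynomial interpretations over the naturals.
In \emph{Proc.\ IJCAR 2010}, LNAI 6173, pages 502--517, 2010.

\bibitem{P81}
C.~H. Papadimitriou.
On the complexity of integer programming.
\emph{Journal of the ACM}, 28(4):765--768, 1981.

\bibitem{T51}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\end{thebibliography}

\end{document}
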